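# COMPLETION PROPERTIES OF AN INDEPENDENT FAMILY OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The problem of adjoining points to an independent family of $n$ compact convex sets is studied. In $\mathbb R^m$, $n\le m+1$, affine independence of such a family is shown to imply Nedoma's complete affine independence if and only if $m\ge 2^{n-1}$. For centrally symmetric sets that remain linearly independent when dilated $t$ times, $1\le t\le n$, the least dimension of an independent linear image is $\exp\Theta(n/t+\log n)$ in the worst case. For $m$ symmetric sets in $\mathbb R^m$, the dilation margin needed to guarantee complete affine independence has order $m$. Finding a point that can be adjoined is NP-hard, even for segments for which such a point exists.

*Keywords*: set family, vague matrix, affine independence, transversal hyperplane, plank theorem.

*MSC 2020*: 15A03, 52A35, 65G40, 68Q17

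## 1. Introduction

Three points in space that are not collinear can always be completed to a tetrahedron. This may fail when the points are known only approximately. There are three congruent cubes such that no line meets all of them, while every point of space lies on a plane that does. The purpose of this paper is to measure this failure.

The question comes from Nedoma [12], who obtains the common supporting halfspaces of $m$ connected compact sets in $\mathbb R^m$ from a theorem on square vague matrices. He needs a point $h$ that can be adjoined to the family without destroying its affine independence. Families admitting such a point are called *completely affinely independent* (CAI). His example of an independent family that is not CAI contains a circular arc, and he computes $h$ only under a stronger hypothesis. We determine how far this approach can reach for convex sets.

The same point occurs as a hypothesis in Mangolte and Raffalli [11], and its existence follows from the strong well-separation assumed in [6]. Convex sets of full-rank matrices that cannot be reduced to nonsingular square ones are known in nonsmooth analysis [3], but their columns do not vary independently. The number $2^{n-1}$ and the sign patterns of Theorem 1 are familiar from the theory of L-matrices [7]. That theory concerns deleting equations, whereas we allow arbitrary linear maps. Exponential bounds of a related kind occur for the uniform approximation property of $L_1$ [9]. For square interval matrices, the closest quantitative results are those of Rump [14] and Zhang [17]. Testing independence itself is coNP-complete [4], [13]; in our hardness result it is guaranteed.

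Section 2 contains the main results: the exact dimension bound and its dependence on the size of the sets. Section 3 applies them to complete affine independence, and Section 4 deals with finding $h$.

## 2. Problem of completing an independent family (CIF)

Let $F=\{\mathcal A^1,\dots,\mathcal A^n\}$ be a family of nonempty compact convex sets in $\mathbb R^m$. As in [12], its *vague matrix* ($V$-matrix) $\mathbf A(F)$ consists of all matrices whose $j$-th column belongs to $\mathcal A^j$ for every $j$. The family is *linearly independent* if all these matrices have rank $n$. If moreover $m=n$, the $V$-matrix is *regular*. Put
$$\operatorname{lin}F=\{A\lambda;\ A\in\mathbf A(F),\ \lambda\in\mathbb R^n\}.$$

Problem CIF. Adjoin as many one-point sets as possible to a linearly independent family, keeping it linearly independent.

**Definition 1.** The *reduced dimension* $d(F)$ of a linearly independent family is the least rank of a matrix $U$ such that $\{U\mathcal A^1,\dots,U\mathcal A^n\}$ is linearly independent.

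The requirement on $U$ means $\ker U\cap\operatorname{lin}F=\{0\}$. Hence the optimum in Problem CIF is $m-d(F)$. In particular, $\mathbf A(F)$ can be completed to a regular $V$-matrix if and only if $d(F)=n$. At the other extreme, $d(F)=m$ if and only if $\operatorname{lin}F=\mathbb R^m$.

**Theorem 1.** *Every linearly independent family of $n$ compact convex sets satisfies $n\le d(F)\le 2^{n-1}$. Whenever $n\le m\le2^{n-1}$, there is a linearly independent family of $n$ boxes in $\mathbb R^m$, possibly degenerate, with $d(F)=m$.*

We need a standard separation property.

**Lemma 1.** *If $F$ is linearly independent and $s\in\{\pm1\}^n$, then there is a vector $z_s$ such that $s_jz_s^Ta>0$ for all $j$ and all $a\in\mathcal A^j$.*

Proof. The convex hull of $\bigcup_j s_j\mathcal A^j$ consists of convex combinations $\sum\lambda_js_ja^j$ with $a^j\in\mathcal A^j$. It is compact and misses the origin, so it can be strictly separated from it. □

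Proof of Theorem 1. Clearly $d(F)\ge n$. If $\lambda\ne0$, there is an $s$ with $s_1=1$ such that the products $s_j\lambda_j$ are all nonnegative or all nonpositive. Then $z_s^TA\lambda\neq0$ for every $A\in\mathbf A(F)$. Thus the $2^{n-1}$ vectors $z_s$ with $s_1=1$ can serve as the rows of $U$.

For the construction, start with $n$ sign strings: $(+,\dots,+)$ of length $n$, and $(+,\dots,+,-)$ of lengths $2,\dots,n$. Repeatedly replace a string shorter than $n$ by its two extensions until there are $m$ strings. All of them begin with a plus, and none is a prefix of another. Every $s\in\{\pm1\}^n$ with $s_1=1$ has one of them as a prefix.

Pad the strings with zeros to length $n$. Let $\mathbf A$ be the interval matrix with one row for each string $r$, whose $j$-th entry ranges over $r_j\cdot[1,2n]$.

Let $\lambda\ne0$, say with $\lambda_1\ge0$. Put $s_j=1$ if $\lambda_j\ge0$ and $s_j=-1$ otherwise, and let $r$ be the string that is a prefix of $s$. All terms of $(A\lambda)_r$ are nonnegative. One is positive, since $r$ either contains a minus or has length $n$. So the columns are independent.

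Now let $h\ne0$, and let $|h_r|$ be maximal at a string $r$ of length $k$. After scaling, $h_r=k$. Take $\lambda=r$. Entries of absolute value $1$ give $(A\lambda)_r=k$. Every other row contains both a positive and a negative term, so its possible values cover $[-n-1,n+1]$. The rows can be chosen independently, and hence $A\lambda=h$ for some $A\in\mathbf A$. □

These boxes are large compared with the gaps between them. The following notion measures the smallness of the sets.

**Definition 2.** Let $\mathcal A^j=a^j+\mathcal B^j$, where $\mathcal B^j=-\mathcal B^j$ is compact and convex, and let $t\ge1$. The family is *$t$-independent* if $\{a^j+t\mathcal B^j\}_1^n$ is linearly independent. By $d(n,t)$ we denote the maximum of $d(F)$ over all $t$-independent families of $n$ sets, in spaces of any dimension.

Theorem 1 gives $d(n,1)=2^{n-1}$.

**Theorem 2.** *If $n\ge2$ and $1\le t\le n$, then*
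$$\max\{n,\ \mathrm e^{n/(300t)}\}\ \le\ d(n,t)\ \le\ 512\,n^4\,\mathrm e^{32n/t}. \tag{1}$$
*Consequently $\log d(n,t)=\Theta(n/t+\log n)$, with absolute constants.*

The upper bound rests on the next lemma. Its proof combines Bang's idea of choosing signs by maximization [2] with the logarithmic potential of matrix scaling [16].

**Lemma 2.** *Let $t\ge16$ and $\delta=\mathrm e^{-32n/t}/(256tn)$, and let $\Lambda$ be a nonempty finite subset of $(\mathbb R\setminus\{0\})^n$. There is an $s\in\{\pm1\}^n$ with the following property. For every $u$ with $s_ju_j>0$ for all $j$, at least $\delta|\Lambda|$ vectors $\lambda\in\Lambda$ satisfy*
$$\sum_j u_j\lambda_j>\frac1t\sum_j|u_j\lambda_j|. \tag{2}$$

Proof. Put $\eta=8/t\le\frac12$ and $g(\xi)=\xi+\eta-\big||\xi|-\eta\big|$. Then
$$-2|\xi|\le g(\xi)\le2\eta,\qquad g(-\xi)=g(\xi)-2\xi .$$
For $x\in(\mathbb R\setminus\{0\})^n$ define
$$f(x)=\exp\sum_j g(x_j),\qquad \Phi(x)=f(x)+\frac1{16}\sum_j\Big(\frac1n\log|x_j|-|x_j|\Big).$$
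Note that $f\le \mathrm e^{16n/t}$.

Consider all arrays $x_j(\lambda)=c_\lambda\beta_j\lambda_j$ with $c_\lambda>0$ and $\beta_j\ne0$. Let $\mathsf E$ denote the average over $\lambda\in\Lambda$. The arrays form a relatively closed subset of $(\mathbb R\setminus\{0\})^{\Lambda\times n}$. Every summand of $\mathsf E\Phi(x)$ is bounded above, and the sum tends to $-\infty$ when an entry tends to zero or infinity. Hence $\mathsf E\Phi(x)$ attains its maximum. Fix a maximizing array and put $s_j=\operatorname{sgn}\beta_j$. We use three variations.

(i) *Scaling one vector.* Let $x=x(\lambda)$ and $S=\sum_j|x_j|$. Since $\Phi(x)\ge\Phi(x/S)$ and $f(x/S)\ge \mathrm e^{-2}>\frac18$, we have
$$f(x)\ge\tfrac18+\tfrac1{16}(S-1-\log S).$$
As $\log S\le S-1$ and $\log S\le S/2$, this gives
$$f(x)\ge\tfrac18,\qquad S\le32f(x). \tag{3}$$

(ii) *Changing the sign of $\beta_j$.* Write
$$Y_j=\mathsf E[fx_j],\qquad X_j=\mathsf E[f|x_j|],\qquad T_j=\mathsf E\big[f|x_j|\mathbf 1_{\{|x_j|\ge\eta\}}\big].$$
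The change multiplies $f$ by $\mathrm e^{-2x_j}$ and preserves the other terms. Therefore $\mathsf E[f(\mathrm e^{-2x_j}-1)]\le0$. The nonnegative convex function $\mathrm e^{-2\xi}-1+2\xi$ vanishes at $0$ and is at least $\eta^2$ at $\pm\eta$. It is thus at least $\eta|\xi|$ for $|\xi|\ge\eta$, and so
$$2Y_j\ge\eta T_j\ge0. \tag{4}$$

(iii) *Increasing $|\beta_j|$.* The right derivative of $g(\tau\xi)$ at $\tau=1$ is $\xi+|\xi|$ if $|\xi|<\eta$, and $\xi-|\xi|$ otherwise. Maximality gives
$$Y_j+X_j-2T_j+\frac1{16n}-\frac1{16}\mathsf E|x_j|\le0 .$$
By (3), $\frac1{16}\mathsf E|x_j|\le\frac12X_j$. Since $Y_j\ge0$, we get $2T_j\ge\frac12X_j+\frac1{16n}$. Now (4) yields
$$Y_j-\frac{X_j}t\ge\frac1{8tn}\qquad(j=1,\dots,n). \tag{5}$$

Given $u$, put $w_j=u_j/\beta_j>0$. We may assume that $\sum w_j=1$. By (5), the quantity $f\sum_jw_j(x_j-|x_j|/t)$ has average at least $1/(8tn)$. By (3), it never exceeds $32f^2\le32\mathrm e^{32n/t}$. Hence it is positive for at least $\delta|\Lambda|$ vectors, and its positivity is equivalent to (2). □

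Proof of Theorem 2. *Upper bound.* For $t<16$ it follows from Theorem 1, so let $t\ge16$. Apply Lemma 1 to the dilated family and put $u^s_j=z_s^Ta^j$. Then $s_ju_j^s>t|z_s^Tb|$ for all $b\in\mathcal B^j$. Consider the closed cones
$$C_s=\Big\{\lambda;\ \sum_j u_j^s\lambda_j\ge\frac1t\sum_j|u_j^s\lambda_j|\Big\}.$$
If $0\ne\lambda\in C_s$, then $z_s^TA\lambda>0$ for all $A\in\mathbf A(F)$. Thus $d(F)\le q$ whenever $q$ of these cones cover $\mathbb R^n$.

Within an open orthant, each $C_s$ is given by one nontrivial linear inequality. The corresponding $2^n$ hyperplanes cut the orthant into at most $(2^n+1)^n$ open cells. Choose a point in each cell of each orthant, at most $4^{n^2}$ points in all. A cone $C_s$ containing a chosen point contains the closure of its cell, so it suffices to cover the chosen points.

Apply Lemma 2 repeatedly to the points not yet covered, each time with $u=u^s$. After $q=\lfloor2n^2/\delta\rfloor$ steps, at most $4^{n^2}\mathrm e^{-\delta q}<1$ points remain. Finally, $q\le512\,tn^3\mathrm e^{32n/t}$.

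*Lower bound.* The bound $n$ is trivial, and it is the larger one when $n<300t$. Let $n\ge300t$, $L=\lceil32t\rceil$ and $k=\lfloor n/L\rfloor$. Then $k\ge0.9\,n/(33t)$, so $k/8\ge n/(300t)$. We construct a $t$-independent family of $kL$ sets with $d(F)\ge \mathrm e^{k/8}$. The remaining $n-kL$ sets can be unit vectors in new coordinates.

Let $W\subset\mathbb R^{kL}$ consist of the vectors
$$\lambda_{il}=r_i\sin(\varphi_i-\pi l/L),\qquad 1\le i\le k,\quad 0\le l<L,$$
where $r_i\ge0$ and $\varphi_i\in\mathbb R$. This is a subspace, linearly parametrized by the $k$ plane vectors with polar coordinates $(r_i,\varphi_i)$. For each $\omega\in\Omega=\{\pi l/L;\ 0\le l<2L\}^k$, choose a linear form $\ell_\omega$ on $\mathbb R^{kL}$ that equals $\sum_ir_i\cos(\varphi_i-\omega_i)$ on $W$.

Our interval matrix $\mathbf A$ has two blocks of rows. The first is a constant matrix with kernel $W$. The second has a row with centre $\ell_\omega$ for each $\omega\in\Omega$. In this row, the $k$ entries $(i,l)$ with $\pi l/L\equiv\omega_i\pmod\pi$ have radius $16$, and the others are exact. For $\lambda\in W$, the coordinates $(A\lambda)_\omega$ therefore range independently over the intervals
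$$\sum_ir_i\cos(\varphi_i-\omega_i)+[-16,16]\sum_ir_i|\sin(\varphi_i-\omega_i)|. \tag{6}$$

The columns are $t$-independent. Indeed, the first block excludes any dependence $\lambda\notin W$. For $0\ne\lambda\in W$, choose each $\omega_i$ within $\pi/(2L)$ of $\varphi_i$, modulo $2\pi$. Since $16t\tan(\pi/(2L))<32t/L\le1$, the interval (6) remains positive after dilation by $t$.

Now let $U$ preserve the independence of the undilated columns. Put $\Delta(\varphi,\omega)=\sum_i|\sin(\varphi_i-\omega_i)|$. This is a pseudometric, and on $\{0,\pi/2\}^k$ it is the Hamming distance. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^k\mathrm e^{-k/8}$ points. Greedy selection therefore gives a set $\Gamma\subset\{0,\pi/2\}^k$ of at least $\mathrm e^{k/8}$ points with mutual distances at least $k/4$.

For $\varphi\in\Gamma$, take the corresponding $\lambda\in W$ with all $r_i=1$. The compact convex set $U\mathbf A\lambda$ misses the origin. Hence some $z^\varphi$ in the row space of $U$ satisfies $(z^\varphi)^TA\lambda>0$ for all $A\in\mathbf A$. The first block contributes nothing, so (6) gives
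$$16\sum_{\omega\in\Omega}|z^\varphi_\omega|\,\Delta(\varphi,\omega)<k\sum_{\omega\in\Omega}|z^\varphi_\omega| .$$
Thus more than half of $\sum_\omega|z_\omega^\varphi|$ comes from $\Omega_\varphi=\{\omega\in\Omega;\ \Delta(\varphi,\omega)<k/8\}$. The sets $\Omega_\varphi$ are disjoint. For coefficients $c_\varphi$ that are not all zero,
$$\sum_{\omega\in\Omega}\Big|\sum_\varphi c_\varphi z_\omega^\varphi\Big|\ge\sum_\varphi|c_\varphi|\Big(\sum_{\omega\in\Omega_\varphi}|z_\omega^\varphi|-\sum_{\omega\in\Omega\setminus\Omega_\varphi}|z_\omega^\varphi|\Big)>0 .$$
So the vectors $z^\varphi$ are linearly independent, and $\operatorname{rank}U\ge \mathrm e^{k/8}$. □

At $t=n$ the obstruction disappears altogether.

**Theorem 3.** *The $V$-matrix of an $n$-independent family of $n$ sets can be completed by constant columns to a regular one. That is, $d(n,n)=n$.*

We use Ball's plank theorem [1]: given $n$ functionals of norm one on a finite-dimensional real normed space, all of them have absolute value at least $1/n$ at some point of the unit ball. Zhang [17] applied this theorem to the distance of a square matrix from singularity.

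Proof. By compactness, independence survives a small enlargement of the sets. We may thus assume that each $\mathcal B^j$ has nonempty interior. For $p$ in the standard simplex, $\mathcal B(p)=\sum p_j\mathcal B^j$ is then the unit ball of a norm.

Let $A=(a^1,\dots,a^n)$, and let $\nu_i(p)>0$ be the norm of the functional $A\lambda\mapsto\lambda_i$ on the range of $A$. It depends continuously on $p$. Brouwer's theorem, applied to $\nu/\sum\nu_i$, gives $p>0$ and $\mu>0$ with $\nu(p)=\mu p$.

By Ball's theorem there are $\lambda$ and $b^j\in\mathcal B^j$ with $A\lambda=\sum p_jb^j$ and $|\lambda_j|\ge\mu p_j/n$ for all $j$. Then
$$\sum_j\lambda_j\Big(a^j-\frac{p_j}{\lambda_j}b^j\Big)=0,$$
and $n$-independence forces $\mu<1$.

By the Hahn–Banach theorem there is a matrix $U$ with $UA=I$ and $|Ub|\le\mu p$ componentwise for $b\in\mathcal B(p)$. Suppose that $U\sum\lambda_j(a^j+b^j)=0$ for some $\lambda\neq0$ and $b^j\in\mathcal B^j$. Normalize so that $\max_j|\lambda_j|/p_j=1$. Then $\sum\lambda_jb^j\in\mathcal B(p)$, so $|\lambda|\le\mu p$, a contradiction. □

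## 3. Complete affine independence

For a family $F=\{\mathcal P^j\}$ in $\mathbb R^m$, put $\widehat F=\{\mathcal P^j\times\{1\}\}$. We call $F$ *affinely independent*, or *affinely $t$-independent*, if $\widehat F$ has the corresponding linear property. Let $\operatorname{aff}F$ be the set of all affine combinations of points chosen one from each $\mathcal P^j$.

**Definition 3** ([12]). The family $F$ is CAI if it is affinely independent and $\operatorname{aff}F\ne\mathbb R^m$.

**Lemma 3.** *An affinely independent family of compact convex sets in $\mathbb R^m$ is CAI if and only if $d(\widehat F)\le m$.*

Proof. We have $\operatorname{aff}F=\{h;\ (h,1)\in\operatorname{lin}\widehat F\}$. By compactness, $\|A\lambda\|\ge c\|\lambda\|$ for all $A\in\mathbf A(\widehat F)$ with a fixed $c>0$, so $\operatorname{lin}\widehat F$ is closed. Its complement is open and invariant under nonzero scalars. If nonempty, it contains a vector $(h,1)$. □

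Conversely, a linearly independent family in $\mathbb R^{m+1}$ can be *normalized* by the map $a\mapsto a/z^Ta$, where $z^Ta$ has no zero on the sets. Such a $z$ exists by Lemma 1. This preserves convexity, segments, independence and $\operatorname{lin}$, and it produces an affinely independent family in an $m$-dimensional hyperplane. Theorems 1 and 2 now give the following.

**Corollary 1.** *Let $n\le m+1$. Every affinely independent family of $n$ compact convex sets in $\mathbb R^m$ is CAI if and only if $m\ge2^{n-1}$. For affinely $t$-independent families, $1\le t\le n$, the condition $m\ge512n^4\mathrm e^{32n/t}$ is sufficient.*

Note. Normalize the $4\times3$ matrix of Theorem 1 by its first row. The resulting sets lie in the three cubes given by $\frac16\le|x_i|\le6$ in the octants $(+,+,+)$, $(+,-,-)$ and $(-,+,-)$. The independence proof used only signs, so these are the cubes of the Introduction.

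Bisztriczky's theorem ([5], [8, Theorem 4.1]) states that $m$ affinely independent convex bodies in $\mathbb R^m$ have exactly $2^m$ common tangent hyperplanes, two for each unordered division of the family between the two sides. Mangolte and Raffalli [11, Conjecture 14] conjectured that, for sets with interior points, having $2^m$ common tangents is equivalent to the existence of a projective point lying on no transversal hyperplane.

**Corollary 2.** *For every $m\ge3$ there are $m$ convex bodies in $\mathbb R^m$ that have all the $2^m$ common tangents above, while every point of the projective space lies on a hyperplane meeting all the bodies. Thus the conjectured condition is not necessary.*

Proof. Since $m+1\le2^{m-1}$, Theorem 1 gives an independent family of $m$ sets with $\operatorname{lin}F=\mathbb R^{m+1}$. Normalize it and enlarge the sets slightly. □

Even very short segments can fail to be CAI. From now on, a point counts as a segment.

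**Theorem 4.** *Every affinely $m$-independent family of $m$ sets in $\mathbb R^m$ is CAI. If $1\le t\le(m-7)/9$, there is an affinely $t$-independent family of $m$ segments in $\mathbb R^m$ that is not CAI.*

The construction starts from the matrix
$$A(\theta)=\begin{pmatrix}1&0&-\theta_3&\theta_4\\0&1&\theta_3&\theta_4\\0&0&1&2\theta_4\\\theta_1&0&0&1\\0&\theta_2&0&1\end{pmatrix}.$$
Put $\rho=\frac45$ and $\gamma=\frac{25}{32}$, so that $2\rho^2\gamma=1$ and $\gamma<\rho$. For a closed interval $J$ with $0\in J\subset[-\gamma,\gamma]$, let $F_J$ be the family of columns obtained for $\theta_1,\theta_2,\theta_4\in[-\rho,\rho]$ and $\theta_3\in J$.

**Lemma 4.** (i) *$A(\theta)$ has rank $4$ whenever all $|\theta_j|<1$.*

(ii) *Let $h\notin\operatorname{lin}F_J$. If $\gamma\in J$, then $|h_4|>|h_5|$. If $-\gamma\in J$, then $|h_4|<|h_5|$.*

(iii) *$\operatorname{lin}F_J=\mathbb R^5$ if and only if $J=[-\gamma,\gamma]$.*

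Proof. (i) Put
$$P=1-\theta_2\theta_4(1-2\theta_3),\qquad Q=1-\theta_1\theta_4(1+2\theta_3).$$
The first three equations of $z^TA(\theta)=0$ express $z_1,z_2,z_3$ through $z_4,z_5$. The fourth then becomes $Qz_4+Pz_5=0$. We have $P>0$ if $\theta_3\ge0$, and $Q>0$ otherwise. So the left kernel is the line spanned by
$$z(\theta)=\big(-\theta_1P,\ \theta_2Q,\ -\theta_3(\theta_1P+\theta_2Q),\ P,\ -Q\big).$$

(ii) The function $z(\theta)^Th$ has no zero on the parameter box. After a change of the sign of $h$, it is positive. Adding its values at $\theta$ and $\theta'=(-\theta_1,-\theta_2,\theta_3,-\theta_4)$, we obtain
$$Ph_4-Qh_5>0. \tag{7}$$
At $\theta=0$ this says $h_4-h_5>0$. At $(\rho,-\rho,\gamma,\rho)$ we have $P=-Q=\rho^2$, so $h_4+h_5>0$. At $(-\rho,\rho,-\gamma,\rho)$ we have $-P=Q=\rho^2$, so $h_4+h_5<0$.

(iii) If $J=[-\gamma,\gamma]$, then (ii) leaves no $h$ outside $\operatorname{lin}F_J$. Otherwise take $h=(0,0,0,1+\varepsilon,\varepsilon-1)$ with $|\varepsilon|<1$. Then
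$$z(\theta)^Th\ge\psi_\varepsilon(\theta_3):=2-\rho^2\big((1+\varepsilon)|1-2\theta_3|+(1-\varepsilon)|1+2\theta_3|\big).$$
The function $\psi_\varepsilon$ is concave, $\psi_\varepsilon(\pm\gamma)=\pm2\varepsilon\rho^2$, and $\psi_0>0$ on $(-\gamma,\gamma)$. For a small $\varepsilon$ of suitable sign, $\psi_\varepsilon$ is positive at both ends of $J$, and hence on $J$. □

Proof of Theorem 4. The first assertion follows from Theorem 3 and Lemma 3.

For the second, normalize the columns of $A(\theta)$, $|\theta_j|\le1$, by $z=(2,2,-2,1,1)$. We obtain four segments $[p_j,q_j]$ in the hyperplane $z^Ta=1$. By Lemma 4, the vectors $p_j+\tau_jq_j$ are independent for all $\tau_j>0$. The range $|\theta_j|\le\frac45$ corresponds to $\tau_j\in[\alpha_j,81\alpha_j]$ for some $\alpha_j>0$, since $(1+\theta_j)/(1-\theta_j)$ runs through $[\frac19,9]$. Linear combinations with $\tau_j$ in these ranges fill $\mathbb R^5$.

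Let $L$ be the largest odd integer with $4L\le m$. Replace each $[p,q]$ by a path $p=v_0,v_1,\dots,v_L=q$ whose inner vertices are unit vectors in new coordinates. Extend $z$ by ones. On the $l$-th edge take the segment
$$\Big\{\frac{v_{l-1}+\sigma_lv_l}{1+\sigma_l};\ \alpha^{1/L}\le\sigma_l\le(81\alpha)^{1/L}\Big\}.$$
This gives $4L$ segments in a hyperplane of $\mathbb R^{4L+1}$.

Fix positive $\sigma_1,\dots,\sigma_L$, and consider the linear combinations along one path whose new coordinates equal a prescribed $h'$. Their old part is $xp+yq$, where $x$ is arbitrary and determines all coefficients. Since $L$ is odd, successive elimination gives
$$y=\sigma_1\cdots\sigma_L\,x+\kappa(\sigma,h'),\qquad\kappa(\sigma,0)=0, \tag{8}$$
with $\kappa$ continuous. Taking $h'=0$, we see that any points chosen from the $4L$ open edges are independent.

For general $h'$, the two extreme choices of $\sigma$ give lines (8) with slopes $\alpha$ and $81\alpha$. They meet at a point $(x_0,y_0)$. By continuity in $\sigma$, every point lying vertically between them is attainable. The attainable old parts thus include
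$$x_0p+y_0q+\{x(p+\tau q);\ x\in\mathbb R,\ \alpha\le\tau\le81\alpha\}.$$
Summing over the four paths shows that linear combinations from the new segments fill $\mathbb R^{4L+1}$.

On each new segment, both barycentric coordinates of its edge vary by a factor less than $R=81^{1/L}$. They stay positive after dilation by any factor up to
$$\frac{R+1}{R-1}=\coth\frac{\log9}L>\frac L{\log9}\ge\frac{m-7}{4\log9}>\frac{m-7}9 .$$
Hence the family is $t$-independent. Finally, adjoin $m-4L$ unit vectors in new coordinates and apply Lemma 3. □

## 4. Solving the CIF-problem

Under the near regularity assumed in [12], a point $h\notin\operatorname{aff}F$ can be read off any singular matrix in $\mathbf A(F)$. Unless P = NP, no efficient procedure of this kind exists for all CAI families. Knowing a singular matrix does not help, since we can always move the origin into one of the sets.

**Theorem 5.** *Consider families of $m$ segments in $\mathbb R^m$ with rational endpoints.*

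(i) *Deciding whether such a family is CAI is coNP-complete. It remains coNP-hard for families known to be affinely independent.*

(ii) *If a polynomial-time algorithm finds a point outside $\operatorname{aff}F$ for every such family that is CAI, then* P = NP.

The proof encodes a hard problem in a bilinear form, as in [13], and uses the self-reduction argument of [15].

Proof. The family is CAI if and only if some $h$ satisfies $\det(A,h)>0$ for all $A\in\mathbf A(\widehat F)$. By multilinearity, only matrices formed from endpoints need be considered. By the theorems of Gordan and Carathéodory, failure is certified by at most $m+2$ such matrices whose cofactor vectors contain $0$ in their convex hull. So the problem is in coNP.

Call $c\in\mathbb Z^k$ *balanced* if $c^Tx=0$ for some $x\in\{\pm1\}^k$. Deciding this is the NP-complete partition problem [10]. Put $M=(1+c^Tc)I-cc^T$ and $K=k(1+c^Tc)$. Since $M$ is positive definite, $|y^TMx|\le K$ for $x,y\in[-1,1]^k$. The value $K$ is attained if and only if $c$ is balanced.

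To the system $A(\theta)\lambda=\bar h$ add unknowns $\xi_0,\dots,\xi_k,\zeta_1,\dots,\zeta_k$ and equations with the left-hand sides
$$\xi_0-\lambda_3,\qquad \xi_i-\sigma\xi_0,\qquad \zeta_i-\sum_lM_{il}x_l\xi_l\qquad(i=1,\dots,k).$$
Define the *output* of this block as $\frac12\sigma\xi_0+\frac1{2K}\sum_iy_i\zeta_i$. Here $\sigma\in[0,1]$ and $x,y\in[-1,1]^k$ are parameters. The block is triangular. After elimination, its output is $G\lambda_3$ plus a term linear in the new right-hand sides, where
$$G=\sigma\,\frac{K+y^TMx}{2K}.$$
The range of $G$ is an interval $[0,G_{\max}]\subset[0,1]$, and $G_{\max}=1$ exactly when $c$ is balanced.

Add two such blocks, for vectors $c^+$ and $c^-$. In the original equations, replace the product $\theta_3\lambda_3$ by $\gamma$ times the difference of the two outputs. There is still one more equation than there are unknowns. Each column depends affinely on at most one parameter, which occurs in no other column. The columns therefore form a family $F'$ of segments.

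Let $h$ be a right-hand side whose first five coordinates form $\bar h$. Elimination reduces the system to
$$A(\theta)\lambda=\bar h-\kappa b,\qquad b=(-1,1,0,0,0),\qquad\theta_3=\gamma(G^+-G^-). \tag{9}$$
Here $\kappa$ depends continuously on the new parameters and the new right-hand sides only, and it vanishes when the latter do. By Lemma 4(i), $F'$ is independent. The range $J$ of $\theta_3$ contains $\pm\gamma$ exactly when $c^\pm$ is balanced.

If $h\notin\operatorname{lin}F'$, then $z(\theta)^T(\bar h-\kappa b)$ has constant sign. Passing from $\theta$ to $\theta'$ does not change $\kappa$, and $b_4=b_5=0$. Hence (7) follows as before, and the conclusions of Lemma 4(ii) hold for $h$. Conversely, a vector outside $\operatorname{lin}F_J$, padded with zeros, lies outside $\operatorname{lin}F'$.

A rational normalizing vector for $F'$ can be found by linear programming. In polynomial time we thus obtain an affinely independent family that is CAI if and only if $c^+$ and $c^-$ are not both balanced. The choice $c^-=0$ proves (i).

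For (ii), given $c$, put $c^\pm=(c_1\pm c_2,c_3,\dots,c_k)$. Then $c$ is balanced if and only if at least one of these vectors is. Run the assumed algorithm on the corresponding family, stopping it at its time bound. If it produces an $h$ with $|h_4|>|h_5|$ in the coordinates above, replace $c$ by $c^+$. Otherwise replace $c$ by $c^-$.

When exactly one of $c^\pm$ is balanced, the family is CAI and this rule selects the balanced vector. In the other cases the choice does not matter. After $k-1$ steps a single integer remains, and it is zero if and only if the original vector was balanced. □

Theorem 5 concerns the point $h$; it does not assert that common supporting halfspaces are hard to find by other methods. The best constants in the exponents of (1), and the best constant between $\frac19$ and $1$ in Theorem 4, remain undetermined.
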